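\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Aa}{{\bf(A$_1$)}}
\newcommand{\Ab}{{\bf(A$_2$)}}
\newcommand{\Ac}{{\bf(A$_3$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A Uniqueness Criterion for Linear Markov Perfect Equilibrium\\ in Production Control with Flexible or Sticky Price}
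\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give conditions under which a linear-quadratic oligopoly with adjustment costs and heterogeneous firms has exactly one stationary linear Markov perfect equilibrium. With flexible prices, the law of demand suffices for every number of firms, provided that uncontrolled outputs have finite discounted second moments. The finite-horizon equilibria then converge exponentially fast. Our precise condition is slightly weaker than the law of demand and is sharp in a symmetric duopoly. For the sticky-price game with random losses of Jiang, Li and Yu, we prove uniqueness for every number of firms under explicit bounds on stickiness and losses. We also prove it for arbitrary fixed stickiness when there are enough firms, and we bound the distance to their mean field strategies. The main tool is an identity which shows that the coupled Riccati equations are monotone on a convex set containing all linear equilibria.
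\end{abstract}

\section{Introduction}

This paper concerns an industry of $n$ firms which pay a quadratic cost to change their output. In the model of Jiang, Li and Yu \cite{JLY}, which extends that of Wang and Huang \cite{WH}, the output $X^i$ of firm $i$ and the sticky price $P$ obey
\begin{align}
 dX^i_t&=X^i_t(-\mu_i\,dt+\sigma_i\,dW^i_t)+u^i_t\,dt,\label{eq:X}\\
 dP_t&=\alpha\Big(\beta-\frac1n\sum_{i=1}^nX^i_t-P_t\Big)dt+\frac{\alpha}{n}\sum_{i=1}^n\gamma_iX^i_t\,dN^i_t.\label{eq:P}
\end{align}
The Brownian motions $W^i$ and the Poisson processes $N^i$, of intensities $\lambda_i$, are independent. The jumps represent losses of goods. Firm $i$ maximizes
\begin{equation}\label{eq:reward}
 \Ex\int_0^\infty e^{-\rho t}\big((1-c_i)P_tX^i_t-r_i(u^i_t)^2\big)dt .
\end{equation}
An approximate Nash equilibrium for large $n$ is constructed in \cite{JLY}, because the exact one is hard to obtain. We ask whether a game of this kind, played by firms which observe the state and react to it, determines a single exact equilibrium.

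The standard solution concept is the linear Markov perfect (or feedback Nash) equilibrium. It is described by $n$ coupled algebraic Riccati equations. The classical oligopoly papers solve these equations by symmetry. Fershtman and Kamien \cite{FK} and Cellini and Lambertini \cite{CL} treat identical firms whose only state is the price. Reynolds \cite{Rey}, Driskill and McCafferty \cite{DM}, and Jun and Vives \cite{JV} treat symmetric duopolies with adjustment costs. General linear-quadratic games can have several linear equilibria even when the state is scalar, and the limit of the finite-horizon equilibria can depend on the terminal payoffs \cite{Eng,WSE}. Lockwood \cite{Loc} gives uniqueness conditions for a scalar state, and Papavassilopoulos, Medanic and Cruz \cite{PMC} obtain existence under norm bounds on the data. For many players with interactions of mean field size, see Huang and Zhou \cite{HZ} and Redaelli \cite{Red}. The latter obtains uniqueness for the ergodic problem, together with long-time limits, under displacement monotonicity. We know of no uniqueness theorem for an arbitrary number of unequal firms which interact strongly.

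We prove such a theorem for a general class of market games (Theorem \ref{thm:main}). Our results for oligopoly are the following.
\begin{itemize}
\item With flexible prices and $\sigma_i^2<2\mu_i+\rho$, the law of demand implies that there is exactly one linear equilibrium, and that backward induction converges to it exponentially fast (Theorem \ref{thm:flex}). The firms may sell several products and may differ in every parameter. The exact hypothesis is slightly weaker than the law of demand. In a symmetric duopoly, a second equilibrium appears immediately beyond it (Proposition \ref{prop:sharp}).
\item The game \eqref{eq:X}--\eqref{eq:reward} has exactly one linear equilibrium for every $n$ under explicit bounds on stickiness and losses (Theorem \ref{thm:sticky}). These bounds reach far into the range where the mean field price oscillates.
\item For arbitrary fixed stickiness and types in a compact set, the same game has exactly one linear equilibrium once $n$ is large. Under the assumptions of \cite{JLY}, the strategies found there approximate it (Theorem \ref{thm:large}).
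\end{itemize}
We do not settle the case of few firms and an extremely sticky price. All uniqueness statements concern stationary linear strategies, so they do not cover nonlinear equilibria of the kind found by Tsutsui and Mino \cite{TM}.

The proof starts from two economic inequalities. A firm with zero output can stay out of the market, so its value is nonnegative. The firms together cannot earn more than a cartel. These inequalities define a convex set of $n$-tuples of quadratic value functions. In Lemma \ref{lem:identity} we write the linearization of the quadratic part of the Riccati system as a sum of terms, each of which is controlled by one of the two inequalities. This makes the system monotone on the convex set. Monotonicity is a familiar route to uniqueness in static games \cite{Ros} and in mean field games \cite{LL}, where it is imposed on the payoffs. Here it holds in the space of value functions, and Proposition \ref{prop:sharp} shows that monotonicity of the static game would not be enough.

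Section \ref{sec:model} introduces the class of games. Section \ref{sec:riccati} proves the general theorem, and Section \ref{sec:anyn} applies it to flexible and sticky prices. Section \ref{sec:large} treats large markets.

\section{Problem Formulation}\label{sec:model}

The state is $s=(x^1,\ldots,x^n,z)\in\R^d$. The block $x^i$ belongs to firm $i$, and the block $z$, possibly absent, describes the market. Let $E_i$ be the orthogonal projection onto the block $x^i$, and put $E=\sum_{i=1}^nE_i$ and $\Pi_i=I-E_i$. For a symmetric matrix $Y$ we write $Y(s,s')=s^\top Ys'$ and $Y(s)=Y(s,s)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|\cdot|_{\rm op}$ denotes the operator norm. For a process $f$ let
\[
 \|f\|_T^2=\Ex\int_0^Te^{-\rho t}|f_t|^2dt,\qquad \|f\|=\|f\|_{T=\infty},
\]
and let $\langle\cdot,\cdot\rangle_\rho$ be the inner product associated with $\|\cdot\|$. Here $\rho>0$.

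Firm $i$ chooses an adapted r.c.l.l.\ control $u^i$ with values in $\ran E_i$. The state and the rewards are
\begin{align}
 dS_t&=\Big(AS_t+\sum_{i=1}^nu^i_t\Big)dt+\sum_kG_kS_{t-}\,dM^k_t,\qquad S_0=s,\label{eq:S}\\
 R_i&=\liminf_{T\to\infty}\Ex\int_0^Te^{-\rho t}\big(Q_i(S_t)-|u^i_t|^2\big)dt.\label{eq:Ri}
\end{align}
The matrices $Q_i$ are symmetric. The $M^k$ are finitely many independent Brownian motions or compensated Poisson processes, scaled so that $\langle M^k\rangle_t=t$. Any positive definite adjustment cost is brought to the form $|u^i|^2$ by a linear change of $x^i$. Before doing so we may multiply each reward by a positive weight. Constant terms, and hence affine strategies, are included by letting one coordinate of $z$ be constant in time.

\begin{definition}\label{def:MPE}
A matrix $F$ with $EF=F$ is a linear Markov perfect equilibrium, or linear equilibrium for short, if the following hold for every initial state.
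\begin{itemize}
\item[(i)] The feedback controls $u^i=E_iFS$ give $\|S\|<\infty$.
\item[(ii)] If the firms $j\neq i$ keep the feedback rules $u^j=E_jFS$, then no control $v$ with $\|v\|+\|E_iS\|<\infty$ gives firm $i$ a larger reward.
\end{itemize}
\end{definition}

In all our applications, $\|v\|<\infty$ already implies $\|E_iS\|<\infty$. For symmetric $Y$ define
\[
 \cL Y=A^\top Y+YA+\sum_kG_k^\top YG_k-\rho Y,\qquad \cL_FY=\cL Y+F^\top Y+YF .
\]
We use the following assumptions.
\begin{description}
\item[\Aa] For each $i$, the subspace $\ker E_i$ is invariant under $A$ and all $G_k$, and $Q_i\geq0$ on $\ker E_i$.
\item[\Ab] There is a symmetric $\Phi$, nonnegative on $\ker E$, such that
$\Gamma:=-\big(\sum_iQ_i+\cL\Phi+\Phi E\Phi\big)$ is positive definite.
\item[\Ac] There are a symmetric $\Lambda=\sum_iE_i\Lambda E_i$ with $\Phi\leq\Lambda$ on $\ran E$, and a number $\vartheta>0$, such that
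\[
 \tr\big(\Delta\,\cL\Delta\big)+\tr\big(\Delta(\Phi+\Lambda)\Delta\big)\leq-\vartheta|\Delta|^2\qquad\text{for all symmetric }\Delta .
\]
\end{description}
Assumption \Aa\ says that a firm with zero output can remain inactive without loss. Assumption \Ab\ says that $\Phi$ is a strict supersolution of the Bellman equation of the cartel, which is a dissipation inequality in the sense of Willems \cite{Wil}. Assumption \Ac\ compares $\Phi$ with the decay of the uncontrolled state. Its left side equals
\begin{equation}\label{eq:H}
 \tr(\Delta H\Delta)+\sum_k\tr(\Delta G_k^\top\Delta G_k),\qquad H:=A+A^\top-\rho I+\Phi+\Lambda .
\end{equation}

Constant terms can be ignored when these assumptions are checked.

\begin{lemma}\label{lem:const}
Suppose that a game satisfies \Aa--\Ab, or \Aa--\Ac. Add terms $\beta_i\cdot x^i$ to the profit rates and a constant vector to the drift of $z$. The new game, written with a suitably scaled constant coordinate $z_0$, satisfies the same assumptions with $\Phi+\frac\rho2z_0^2$ in place of $\Phi$.
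\end{lemma}

\begin{proof}
Take $z_0\equiv L$. The new entries of $A$ and $Q_i$ are then $O(1/L)$, and \Aa\ is preserved. The inequalities for $\Gamma$ and $\Delta$ are strict, so it suffices to check them with the new entries set to zero. The form $\Gamma$ gains the term $\frac{\rho^2}{2}z_0^2$, which gives \Ab. Taking $\Delta$ of rank one in \eqref{eq:H} shows that \Ac\ makes $H$ negative definite. If $\Delta$ is bordered by a vector $\xi$ and a corner entry $\delta$, then \eqref{eq:H} gains $H(\xi)-\frac\rho2(|\xi|^2+\delta^2)$. This gives \Ac.
\end{proof}

If $\sum_iu^i=FS+w$ with $\|w\|_T<\infty$, It\^o's formula gives, for symmetric $Y$,
\begin{equation}\label{eq:ito}
 e^{-\rho T}\Ex[Y(S_T)]=Y(s)+\Ex\int_0^Te^{-\rho t}\big((\cL_FY)(S_t)+2Y(S_t,w_t)\big)dt .
\end{equation}
We record a moment estimate which follows from it.

\begin{lemma}\label{lem:moment}
If $\|S\|+\|w\|<\infty$, then $e^{-\rho T}\Ex|S_T|^2\to0$ as $T\to\infty$. If $\cL_FY$ is negative definite for some $Y\geq0$, then there is $C$, independent of $T$, $s$ and $w$, such that
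\[
 e^{-\rho T}\Ex|S_T|^2+\|S\|_T^2\leq C\big(|s|^2+\|w\|_T^2\big).
\]
\end{lemma}

\begin{proof}
In the first case, \eqref{eq:ito} with $Y=I$ shows that the integrable function $e^{-\rho T}\Ex|S_T|^2$ has an integrable derivative. In the second case, \eqref{eq:ito} gives $\delta\|S\|_T^2\leq Y(s)+2|Y|\,\|S\|_T\|w\|_T$ for some $\delta>0$, which bounds $\|S\|_T$. The terminal term is then bounded by \eqref{eq:ito} with $Y=I$.
\end{proof}

\section{The Coupled Riccati Problem}\label{sec:riccati}

Assumptions \Aa\ and \Ab\ are in force throughout this section. For an $n$-tuple $V=(V^1,\ldots,V^n)$ of symmetric matrices put
\[
 F(V)=\sum_{i=1}^nE_iV^i,\qquad \Psi=\sum_{i=1}^nV^i .
\]
With $F=F(V)$, the Riccati map $\cR=(\cR^1,\ldots,\cR^n)$ and its quadratic part $\cB$ are
\[
 \cR^i(V)=Q_i+\cL V^i+\cB^i(V),\qquad \cB^i(V)=V^iF+F^\top V^i-V^iE_iV^i .
\]
Tuples carry the inner product $\langle V,\widetilde V\rangle=\sum_i\tr(V^i\widetilde V^i)$. The convex set described in the introduction is
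\[
 \cK=\big\{V:\ V^i\geq0\text{ on }\ker E_i\text{ for all }i,\ \ \Psi\leq\Phi\big\}.
\]
It is closed, and it is nonempty. To see this, put $E_0=I-E$ and
\[
 V^i=E_i\Phi E_i+\sum_{0\leq j<i}(E_i\Phi E_j+E_j\Phi E_i).
\]
This form vanishes on $\ker E_i$, and $\Psi=\Phi-E_0\Phi E_0\leq\Phi$.

Since $\sum_iV^iE_iV^i=F^\top F$, completing a square gives, for every $V$,
\begin{equation}\label{eq:sum}
 -\sum_i\cR^i(V)=\cL_F(\Phi-\Psi)+\Gamma+(F-E\Phi)^\top(F-E\Phi).
\end{equation}

\subsection{Equilibria as zeros in a convex set}

\begin{proposition}\label{prop:char}
A matrix $F$ is a linear equilibrium if and only if $F=F(V)$ for some $V\in\cK$ with $\cR(V)=0$. In that case $V^i(s)$ is the equilibrium reward of firm $i$.
\end{proposition}

\begin{proof}
Let $F$ be a linear equilibrium. The reward of firm $i$ is a quadratic form $V^i(s)$, and the Markov property gives $Q_i+\cL_FV^i-F^\top E_iF=0$. Fix $w\in\ran E_i$ and consider the deviation $v=E_iFS+w\mathbf 1_{[0,h)}$. It has $\|S\|<\infty$, by the Markov property at time $h$. By \eqref{eq:ito} and Lemma \ref{lem:moment}, it changes the reward by
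\[
 \Ex\int_0^he^{-\rho t}\big(2w^\top(V^i-F)S_t-|w|^2\big)dt .
\]
Divide by $h$ and let $h\to0$. We get $2w^\top(V^i-F)s\leq|w|^2$ for all $w\in\ran E_i$, so $E_iF=E_iV^i$. Hence $F=F(V)$ and $\cR(V)=0$. So far we have not used \Aa\ or \Ab.

If $E_is=0$, the deviation $v=0$ keeps $E_iS=0$ and earns a nonnegative reward, by \Aa. Thus $V^i\geq0$ on $\ker E_i$. By \eqref{eq:sum} we have $\cL_F(\Phi-\Psi)\leq0$, and \eqref{eq:ito} with $w=0$ and $T\to\infty$ gives $\Psi\leq\Phi$. So $V\in\cK$. By linearity, scaling and continuity, the same conclusions follow if the equilibrium property is assumed only for one nonzero value of a constant coordinate. Affine equilibria are therefore covered.

Conversely, let $V\in\cK$, $\cR(V)=0$ and $F=F(V)$. By \eqref{eq:sum}, the estimate of Lemma \ref{lem:moment} applies with $Y=\Phi-\Psi$. Taking $w=0$ gives condition (i). Let $v$ be a deviation as in (ii), and put $w=v-E_iFS$. Formula \eqref{eq:ito} with $Y=V^i$ reads
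\begin{equation}\label{eq:verif}
 \Ex\int_0^Te^{-\rho t}\big(Q_i(S_t)-|v_t|^2\big)dt+e^{-\rho T}\Ex[V^i(S_T)]=V^i(s)-\|w\|_T^2 .
\end{equation}
We must show that the deviation does not destabilize the other firms. The forms $Q_i$ and $V^i$ are nonnegative on $\ker E_i$, so both are at least $-C|E_is|\,|s|$. By \Aa, $E_iS$ solves a closed linear equation with input $v$, and hence $e^{-\rho T}\Ex|E_iS_T|^2$ is bounded in $T$. Therefore \eqref{eq:verif}, the Cauchy--Schwarz inequality and Lemma \ref{lem:moment} give $\|w\|_T^2\leq C'(1+\|w\|_T)$, with $C'$ independent of $T$. Thus $\|w\|$ and $\|S\|$ are finite. Letting $T\to\infty$ in \eqref{eq:verif} gives $R_i=V^i(s)-\|w\|^2$, which proves (ii).
\end{proof}

Backward induction is described by the differential equation
\begin{equation}\label{eq:ode}
 \dot V(t)=\cR(V(t)).
\end{equation}
Indeed, the computation leading to \eqref{eq:verif} shows that $u^i_t=E_iV^i(T-t)S_t$ is a Markov perfect equilibrium of the game with horizon $T$ and terminal reward forms $e^{-\rho T}V^i(0)$.

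\begin{lemma}\label{lem:inv}
A solution of \eqref{eq:ode} which starts in $\cK$ stays in $\cK$ as long as it exists.
\end{lemma}

\begin{proof}
A linear equation $\dot Y=K(t)^\top Y+YK(t)+\sum_kG_k^\top YG_k+Z(t)$ with $Z\geq0$ preserves $Y\geq0$, as one sees by variation of constants and Picard iteration. By \eqref{eq:sum}, $\Phi-\Psi$ solves such an equation. Moreover,
\[
 \dot V^i=\cL_{\Pi_iF}V^i+Q_i+V^iE_iV^i,
\]
and $\ker E_i$ is invariant under $A+\Pi_iF$ and all $G_k$. So the restriction of the form $V^i$ to $\ker E_i$ also solves such an equation.
\end{proof}

\subsection{Monotonicity and the fixed point}

We can now state the general uniqueness theorem.

\begin{theorem}\label{thm:main}
Let \Aa--\Ac\ hold. Then
\begin{equation}\label{eq:mono}
 \big\langle V-\widetilde V,\ \cR(V)-\cR(\widetilde V)\big\rangle\leq-\vartheta|V-\widetilde V|^2\qquad\text{for all }V,\widetilde V\in\cK .
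\end{equation}
The map $\cR$ has exactly one zero $V^*$ in $\cK$, and $F(V^*)$ is the only linear equilibrium. Every solution of \eqref{eq:ode} with $V(0)\in\cK$ exists for all $T\geq0$ and satisfies
\[
 |V(T)-V^*|\leq e^{-\vartheta T}|V(0)-V^*| .
\]
\end{theorem}

The proof rests on the following identity, which holds without any assumption on $V$.

\begin{lemma}\label{lem:identity}
For $y_1,\ldots,y_n\in\R^d$ put $\bar y=\sum_iE_iy_i$ and
\begin{equation}\label{eq:J}
 J_V(y_1,\ldots,y_n)=\sum_i\Psi(y_i)+\Psi(\bar y)-\sum_iV^i(y_i-\bar y)+\sum_i\sum_{j\neq i}\big[V^j(E_jy_i)-V^j(\Pi_jy_i)\big].
\end{equation}
Let $e_1,\ldots,e_d$ be the standard basis. For all tuples $V$ and $\Delta$, the derivative of $\cB$ satisfies
\[
 \langle\Delta,\cB'(V)\Delta\rangle=\sum_{k=1}^dJ_V(\Delta^1e_k,\ldots,\Delta^ne_k).
\]
\end{lemma}

\begin{proof}
Let $F=F(V)$ and $D=F(\Delta)$. Since $E_iD=E_i\Delta^i$, the $i$-th component of $\cB'(V)\Delta$ is
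\[
 \Delta^iF+F^\top\Delta^i+V^i\Pi_iD+D^\top\Pi_iV^i .
\]
Its inner product with $\Delta^i$ is $2\tr(\Delta^iF\Delta^i)+2\tr(\Delta^iV^i\Pi_iD)$. If $y_i=\Delta^ie_k$ for all $i$, then $\bar y=De_k$. So it suffices to prove
\begin{equation}\label{eq:Jalt}
 \sum_i\big[2y_i^\top Fy_i+2V^i(y_i,\Pi_i\bar y)\big]=J_V(y_1,\ldots,y_n).
\end{equation}
For any $y$ we have $2V^j(E_jy,y)=V^j(y)+V^j(E_jy)-V^j(\Pi_jy)$. Summing over $j$ gives
\begin{equation}\label{eq:sym}
 2y^\top Fy=\Psi(y)+\sum_j\big[V^j(E_jy)-V^j(\Pi_jy)\big].
\end{equation}
Next, $y_i=\Pi_iy_i+E_i\bar y$ and $y_i-\bar y=\Pi_iy_i-\Pi_i\bar y$. Polarization gives
\begin{align*}
 2V^i(\Pi_iy_i,\Pi_i\bar y)&=V^i(\Pi_iy_i)+V^i(\Pi_i\bar y)-V^i(y_i-\bar y),\\
 2V^i(E_i\bar y,\Pi_i\bar y)&=V^i(\bar y)-V^i(E_iy_i)-V^i(\Pi_i\bar y).
\end{align*}
Adding these two lines, we obtain
\[
 2V^i(y_i,\Pi_i\bar y)=V^i(\bar y)-V^i(y_i-\bar y)-\big[V^i(E_iy_i)-V^i(\Pi_iy_i)\big].
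\]
The bracket cancels the term $j=i$ in \eqref{eq:sym} at $y=y_i$. Summing over $i$ proves \eqref{eq:Jalt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V\in\cK$. Since $y_i-\bar y\in\ker E_i$, the quantities $V^i(y_i-\bar y)$ and $V^j(\Pi_jy_i)$ in \eqref{eq:J} are nonnegative. For $l\neq j$ we have $E_jy\in\ker E_l$, so
\begin{equation}\label{eq:own}
 V^j(E_jy)\leq\Psi(E_jy).
\end{equation}
Moreover, $\Psi\leq\Phi$ everywhere and $\Psi\leq\Lambda$ on $\ran E$. As $\Lambda(\bar y)=\sum_i\Lambda(E_iy_i)$, we get
\begin{equation}\label{eq:Jbound}
 J_V(y_1,\ldots,y_n)\leq\sum_i\Phi(y_i)+\sum_i\sum_j\Lambda(E_jy_i)=\sum_i(\Phi+\Lambda)(y_i).
\end{equation}

Now take $V,\widetilde V\in\cK$ and $\Delta=V-\widetilde V$. Because $\cB$ is quadratic, $\cB(V)-\cB(\widetilde V)=\cB'(\overline V)\Delta$, where $\overline V=\frac12(V+\widetilde V)\in\cK$. Lemma \ref{lem:identity} and \eqref{eq:Jbound} at $\overline V$ give
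\[
 \big\langle\Delta,\cR(V)-\cR(\widetilde V)\big\rangle\leq\sum_i\Big[\tr\big(\Delta^i\cL\Delta^i\big)+\tr\big(\Delta^i(\Phi+\Lambda)\Delta^i\big)\Big].
\]
By \Ac, this proves \eqref{eq:mono}.

Let $V(t)$ solve \eqref{eq:ode} with $V(0)\in\cK$. By Lemma \ref{lem:inv} and \eqref{eq:mono} with $\widetilde V=V(0)$, we have $|V(t)-V(0)|\leq|\cR(V(0))|/\vartheta$, so the solution is global. By \eqref{eq:mono} again, the time-$t$ map of \eqref{eq:ode} is a contraction of the nonempty closed set $\cK$ with constant $e^{-\vartheta t}$. These maps commute, so they share a unique fixed point $V^*$. It is the only zero of $\cR$ in $\cK$, and the convergence estimate follows. Proposition \ref{prop:char} completes the proof.
\end{proof}

In Section \ref{sec:large} we need a zero of $\cR$ when \Ac\ is not available. The same identity provides one.

\begin{lemma}\label{lem:exist}
Under \Aa\ and \Ab\ alone, $\cR$ has a zero in $\cK$.
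\end{lemma}

\begin{proof}
Let $\cK_0$ be the cone defined like $\cK$, with $0$ in place of $\Phi$. Take $U\in\cK_0$ with $|U|=1$, and put $\Psi=\sum_iU^i$ and $F=F(U)$. Since $\cB'(U)U=2\cB(U)$, Lemma \ref{lem:identity} and \eqref{eq:own} give
\[
 g_1(U):=\langle U,\cB(U)\rangle\leq\tfrac12\sum_i\tr(U^i\Psi U^i)\leq0 .
\]
Suppose that $g_1(U)=0$. Then $\Psi U^i=0$ for all $i$, so $\Psi^2=0$ and $\Psi=0$. Also $F\neq0$, for otherwise the matrices $U^i=\Pi_iU^i\Pi_i$ would be nonnegative with zero sum. Hence
\[
 g_2(U):=\sum_i\tr\cB^i(U)=2\tr(\Psi F)-|F|^2<0 .
\]
By compactness, $g_1+\eps g_2<0$ on the unit sphere of $\cK_0$ for all small $\eps>0$.

Fix such an $\eps$, small enough that the convex function $h(V)=|V|+\eps\sum_i\tr V^i$ lies between $|V|/2$ and $2|V|$. Along \eqref{eq:ode},
\[
 \frac{d}{dt}h(V)=|V|^2(g_1+\eps g_2)\big(V/|V|\big)+O(1+|V|).
\]
As $|V|\to\infty$ in $\cK$, all limit points of $V/|V|$ lie in $\cK_0$. So this derivative is negative for all large $V\in\cK$. For large $L$, the nonempty compact convex set $\cK\cap\{h\leq L\}$ is therefore forward invariant. By Brouwer's theorem, it contains a fixed point $V_m$ of the time-$1/m$ map. The average of $\cR$ along the corresponding orbit is zero, so any limit point of $(V_m)$ is a zero of $\cR$.
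\end{proof}

\section{Uniqueness for Any Number of Firms}\label{sec:anyn}

From now on the outputs follow \eqref{eq:X}, with $\mu_i,\sigma_i\geq0$ and
\[
 \nu_i:=\rho+2\mu_i-\sigma_i^2>0 .
\]
This is weaker than the condition $\sigma_i^2<2\mu_i$ of \cite{JLY}, and it is automatic without noise.

\subsection{Flexible price}

Here $X^i$ may be a vector of outputs of several products. The profit rate of firm $i$ is
\begin{equation}\label{eq:flex}
 X^i\cdot\Big(\beta_i-\sum_{j=1}^nB_{ij}X^j\Big)-u^i\cdot r_iu^i,
\end{equation}
where $r_i$ is a positive definite matrix. Linear and quadratic production costs are included in $\beta_i$ and $B_{ii}$. The matrix $B=(B_{ij})$ need not be symmetric. The law of demand is the inequality $X\cdot BX\geq0$ for all $X$.

\begin{theorem}\label{thm:flex}
Suppose that, for some weights $\omega_i>0$,
\begin{equation}\label{eq:demand}
 \sum_{i,j}\omega_i\,X^i\cdot B_{ij}X^j+\frac14\sum_i\omega_i\nu_i^2\,X^i\cdot r_iX^i>0\qquad\text{for all }X\neq0 .
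\end{equation}
This holds in particular under the law of demand. Then the game \eqref{eq:X}, \eqref{eq:flex} has exactly one linear equilibrium. For every horizon $T$, backward induction from zero terminal rewards yields an equilibrium, and its value matrices and feedback at time zero converge exponentially fast to the stationary ones as $T\to\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:const} we may take $\beta_i=0$, so that there is no block $z$. Multiply the reward of firm $i$ by $\omega_i$, and put $x^i=(\omega_ir_i)^{1/2}X^i$. Then $A=-\sum_i\mu_iE_i$ and $G_i=\sigma_iE_i$, and \Aa\ holds. Condition \eqref{eq:demand} says that $-\sum_iQ_i+\frac14\sum_i\nu_i^2E_i$ is positive definite.

Take $\Phi=\Lambda=\phi\sum_i\nu_iE_i$ with $0<\phi<\frac12$. Then
\[
 \Gamma=-\sum_iQ_i+\phi(1-\phi)\sum_i\nu_i^2E_i,
\]
which is positive definite when $\phi$ is close to $\frac12$. Since $\tr(\Delta E_i\Delta E_i)\leq\tr(\Delta E_i\Delta)$, the expression \eqref{eq:H} is at most $-(1-2\phi)\min_i\nu_i\,|\Delta|^2$. So Theorem \ref{thm:main} applies. Finally, $0\in\cK$ because $\Phi\geq0$.
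\end{proof}

\begin{remark}
If $X^i$ is read as a vector of price--cost margins, \eqref{eq:flex} describes Bertrand competition with linear demand and quadratic costs of changing prices. The theorem applies to that model as well. For a symmetric game satisfying \eqref{eq:demand}, it shows that there is no asymmetric linear equilibrium, since permuting the firms would produce a second one.
\end{remark}

Condition \eqref{eq:demand} is sharp in the following sense.

\begin{proposition}\label{prop:sharp}
Consider two firms with one product each, and let $r_i=1$, $\sigma_i=\beta_i=0$, $\mu_i=\mu$, $B_{11}=B_{22}=1$ and $B_{12}=B_{21}=\zeta\geq0$. Put $\nu=\rho+2\mu$ and $\zeta_*=1+\nu^2/4$. There is exactly one linear equilibrium if $\zeta<\zeta_*$. There are at least two if $\zeta_*<\zeta<\frac54\zeta_*$.
\end{proposition}

\begin{proof}
If $\zeta<\zeta_*$, then \eqref{eq:demand} holds with equal weights. For the second claim, take $g>0$ and $\tau\in(0,1)$, and put
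\[
 V^1=\begin{pmatrix}\nu/2-g&-\tau g\\-\tau g&\tau^2g/2\end{pmatrix},\qquad
 K=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}.
\]
Define $V^2$ by exchanging the firms. Then $F=\frac\nu2I-gK$ and $\cL_FY=-g(KY+YK)$. The entries of $\cR^1(V)$ are
\[
 \cR^1_{11}=g^2(1+2\tau^2)-\zeta_*,\qquad \cR^1_{12}=\tfrac12\big(g^2\tau(4-\tau^2)-\zeta\big),\qquad \cR^1_{22}=0 .
\]
So $\cR(V)=0$ if $g^2=\zeta_*/(1+2\tau^2)$ and
\[
 \frac{\zeta}{\zeta_*}=\frac{\tau(4-\tau^2)}{1+2\tau^2}.
\]
The right side equals $0$, $\frac54$ and $1$ at $\tau=0$, $\frac12$ and $1$. Hence there are two solutions $\tau\in(0,1)$, and they give different matrices $F$.

For both solutions, $\cL_FI=-2gK$ is negative definite, which gives Definition \ref{def:MPE}(i). If firm 1 deviates, $e^{-\rho t/2}X^2_t$ solves a scalar equation with decay rate $g$ and input $-\tau ge^{-\rho t/2}X^1_t$. So $\|S\|<\infty$ for every deviation allowed in (ii), and \eqref{eq:verif} shows that it is not profitable. The same holds for firm 2.
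\end{proof}

When $\nu\leq1$, these examples have $\zeta<2$. The static Cournot game is then strictly monotone in the sense of \cite{Ros}, and yet the dynamic game has two linear equilibria.

\subsection{Sticky price}

We return to \eqref{eq:X}--\eqref{eq:reward}, with $\alpha,r_i,\lambda_i>0$, $\gamma_i\geq0$ and $c_i<1$. As in \cite{JLY}, we assume $\kappa_i:=1-\lambda_i\gamma_i>0$. Define
\[
 \omega_i=\frac{\kappa_i}{n(1-c_i)},\qquad b_i=\sqrt{\frac{\kappa_i(1-c_i)}{nr_i}},\qquad
 \ell_i=\frac{\alpha\lambda_i\gamma_i^2(1-c_i)}{n\kappa_ir_i},\qquad a=\alpha+\frac\rho2 .
\]
Multiply the reward of firm $i$ by $\omega_i$, and multiply its output and its control by $\sqrt{\omega_ir_i}$. Call the new output $x^i$, and keep the letter $u^i$ for the new control. The profit rate becomes $b_iPx^i-(u^i)^2$. The output $x^i$ still obeys \eqref{eq:X}, and
\begin{equation}\label{eq:Pnorm}
 dP_t=\alpha(\beta-b\cdot x_t-P_t)\,dt+\sum_i\sqrt{\alpha\ell_i}\,x^i_t\,dM^i_t,\qquad M^i_t=\frac{N^i_t-\lambda_it}{\sqrt{\lambda_i}}.
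\end{equation}
This is a game of the form \eqref{eq:S}--\eqref{eq:Ri}, and it satisfies \Aa.

\begin{theorem}\label{thm:sticky}
Let $n\geq1$. Suppose that
\begin{gather}
 2\ell_i<\nu_i^2\qquad\text{for all }i,\label{eq:loss}\\
 \sum_{i=1}^n\bigg\{\alpha b_i^2\Big[1+\frac14\Big(1+\frac{3\sigma_i^2}{\nu_i}\Big)^2\Big]+\frac{2\ell_i^2}{\nu_i}\bigg\}<36\,a^3 .\label{eq:speed}
\end{gather}
Then the game \eqref{eq:X}--\eqref{eq:reward} has exactly one linear equilibrium.
\end{theorem}

\begin{remark}
For identical firms without noise or losses, the conditions hold for all $n$, $\mu$ and $\rho$ as soon as $(1-c)/r<28.8\,\alpha^2$. In the limit $\mu,\rho\to0$, the characteristic equation of the mean field price in \cite{JLY} is $K^3+\alpha K^2=\alpha(1-c)/(2r)$. It has complex roots once $(1-c)/r>\frac8{27}\alpha^2$. Our range thus extends to about $97$ times the threshold for price oscillations.
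\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sticky}]
By Lemma \ref{lem:const} we may take $\beta=0$. Put $q=b\cdot x$, $m=p+\alpha q/a$ and
\[
 \Lambda=\frac13\sum_i\nu_i(x^i)^2,\qquad \Phi=\Lambda+\Phi_1,\qquad \Phi_1=\frac{5pm-p^2-m^2}{15\alpha}.
\]
Then $\Phi=p^2/(5\alpha)\geq0$ when $x=0$, and $\Phi\leq\Lambda$ when $p=0$.

We first check \Ab. The number $-\Gamma(s)$ is the maximum over $u\in\ran E$ of
\[
 \mathcal H(s,u)=pq-|u|^2+(\cL\Phi)(s)+2\Phi(s,u),
\]
so it suffices to show that $\mathcal H$ is negative definite. Absorb the discount by subtracting $\rho s/2$ from the drift. The drifts of $p$ and $m$ become $-am$ and $-am+\alpha w/a$, where
\[
 w=\sum_ib_i\big(u^i-(\mu_i+\rho/2)x^i\big).
\]
Put $y=p-2m/5$. Since $pq=ap(m-p)/\alpha$, the sum of $pq$ and the first-order terms from $\Phi_1$ is
\[
 \frac a\alpha p(m-p)-\frac{am(m+p)}{5\alpha}+\frac{(5p-2m)w}{15a}
 =-\frac a\alpha\Big(y^2+\frac{m^2}{25}\Big)+\frac{yw}{3a}.
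\]
The Brownian terms from $\Phi_1$ are nonpositive, and its jump terms equal $\frac15\sum_i\ell_i(x^i)^2$. Put $v^i=u^i-\nu_ix^i/3$. The adjustment costs, the terms from $\Lambda$ and these jump terms add up to
\[
 -\sum_i\Big[(v^i)^2+\Big(\frac{2\nu_i^2}{9}-\frac{\ell_i}{5}\Big)(x^i)^2\Big]\leq-Z^2,\qquad
 Z^2:=\sum_i\Big[(v^i)^2+\Big(\frac{\nu_ix^i}{3}\Big)^2\Big],
\]
where we used \eqref{eq:loss}. Furthermore,
\[
 w=\sum_ib_i\Big[v^i-\frac12\Big(1+\frac{3\sigma_i^2}{\nu_i}\Big)\frac{\nu_ix^i}{3}\Big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:speed}, $w^2\leq\chi Z^2$ for some $\chi<36a^3/\alpha$. Hence
\[
 \mathcal H\leq-\frac a\alpha\Big(y^2+\frac{m^2}{25}\Big)+\frac{\sqrt\chi}{3a}\,|y|\,|Z|-Z^2 .
\]
The right side is negative unless $y=m=Z=0$, and this forces $s=0$ and $u=0$.

To check \Ac, we use the market coordinate $z=p/\sqrt{6a\alpha}$. This rescaling does not affect \Aa\ or \Ab. The form $H$ in \eqref{eq:H} is then
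\begin{align*}
 H(s)&=-\sum_i(2\mu_i+\rho)(x^i)^2-\frac{pm}{3\alpha}+\Phi+\Lambda\\
 &=-\sum_i\Big(\sigma_i^2+\frac{\nu_i}3\Big)(x^i)^2-\frac{p^2+m^2}{15\alpha}
 \ \leq\ -\sum_i\Big(\sigma_i^2+\frac{\nu_i}3\Big)(x^i)^2-\frac{2a}5z^2 .
\end{align*}
The noise terms in \eqref{eq:H} are $\sum_i\sigma_i^2\Delta_{ii}^2+\frac1{6a}\sum_i\ell_i\Delta_{ii}\Delta_{zz}$. So \eqref{eq:H} is bounded by a negative definite form in the off-diagonal entries of $\Delta$, plus
\[
 -\sum_i\frac{\nu_i}3\Delta_{ii}^2-\frac{2a}5\Delta_{zz}^2+\frac1{6a}\sum_i\ell_i\Delta_{ii}\Delta_{zz}.
\]
This last form is negative definite when $\sum_i\ell_i^2/\nu_i<\frac{96}5a^3$, which follows from \eqref{eq:speed}. Theorem \ref{thm:main} now applies.
\end{proof}

\begin{remark}
Some bound on the losses is needed. Let $n=1$. By the first part of the proof of Proposition \ref{prop:char}, the value matrix of a linear equilibrium satisfies $V_{xp}^2=2aV_{pp}$ and
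\[
 \Big(V_{xx}-\frac\nu2\Big)^2+\alpha\ell V_{pp}=\frac{\nu^2}4+2\alpha bV_{xp},\qquad
 \frac b2=(\mu+\alpha+\rho-V_{xx})V_{xp}+\alpha bV_{pp}.
\]
Let $\gamma\to\infty$ with $\lambda\gamma$ fixed, so that $\ell\to\infty$ and $b$ is fixed. The first two equations force $V_{xp},V_{pp}\to0$ with $V_{xx}$ bounded, which contradicts the third. Rare and large losses can therefore rule out every linear equilibrium.
\end{remark}

\section{Large Markets with Arbitrary Stickiness}\label{sec:large}

This section removes \eqref{eq:loss} and \eqref{eq:speed} when there are many firms, and compares the equilibrium with the mean field solution. Fix $\alpha$, $\beta$ and $\rho$. Let the types $\theta_i=(\mu_i,\sigma_i,\gamma_i,\lambda_i,r_i,c_i)$ lie in a fixed compact set $\Theta$ on which the standing inequalities of Section \ref{sec:anyn} hold. In particular, $\nu_i$, $\kappa_i$, $r_i$ and $1-c_i$ are bounded away from zero.

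For the comparison we also use the assumptions of \cite{JLY}. The types have positive entries, satisfy $\sigma_i^2<2\mu_i$, and converge to a type $\theta=(\mu,\sigma,\gamma,\lambda,r,c)$ with positive entries. The initial outputs are independent of each other and of the noises, with $\sup_i\Ex|X^i_0|^2<\infty$ and $\frac1n\sum_i\Ex X^i_0\to x_0$. Put $\kappa=1-\lambda\gamma$. By \cite[Theorem 3.3]{JLY}, the system
\[
 \frac{d\bar m^P_t}{dt}=\alpha(\beta-\kappa\bar m^X_t-\bar m^P_t),\qquad
 \frac{d\bar m^X_t}{dt}=-\mu\bar m^X_t+\frac{1-c}{2r}\int_t^\infty e^{-(\mu+\rho)(\tau-t)}\bar m^P_\tau\,d\tau
\]
has a unique bounded solution starting from $(p_0,x_0)$. The approximate equilibrium of \cite{JLY} is
\[
 u^{*,i}_t=\frac{1-c_i}{2r_i}\int_t^\infty e^{-(\mu_i+\rho)(\tau-t)}\bar m^P_\tau\,d\tau .
\]
Let $X^{*,i}$ be the corresponding output, and put $\eta_n=\|\frac1n\sum_i\kappa_i\Ex X^{*,i}-\kappa\bar m^X\|$. Then $\eta_n\to0$ by Ces\`aro averaging and dominated convergence. It vanishes for identical types with $\Ex X^i_0=x_0$.

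\begin{theorem}\label{thm:large}
There is $n_0$, depending only on $\alpha$, $\beta$, $\rho$ and $\Theta$, such that the game \eqref{eq:X}--\eqref{eq:reward} has exactly one linear equilibrium for every $n\geq n_0$. Under the assumptions of \cite{JLY} listed above, its price and its controls, in the original units, satisfy
\begin{align*}
 \|\Ex P-\bar m^P\|+\max_i\|\Ex u^i-u^{*,i}\|&\leq C\big(n^{-1}+\eta_n\big),\\
 \|P-\Ex P\|+\max_i\|u^i-\Ex u^i\|&\leq Cn^{-1/2},
\end{align*}
where $C$ does not depend on $n$.
\end{theorem}

We work in the units of \eqref{eq:Pnorm}. The state is $s=(x,p,z)$, where $z$ is now the constant coordinate and $\beta$ is replaced by $\beta z$. Constants $C$ depend neither on $n$ nor on the equilibrium. Put $\eps=n^{-1/2}$, so that $b_i\leq C\eps$ and $\ell_i\leq C\eps^2$. In particular \eqref{eq:loss} holds for large $n$.

When $\beta=0$, the choice
\begin{equation}\label{eq:Phi0}
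 \Phi=\frac{p^2}{2\alpha}+\frac12\sum_i\nu_i(x^i)^2\qquad\text{gives}\qquad
 \Gamma=\frac a\alpha p^2+\frac14\sum_i(\nu_i^2-2\ell_i)(x^i)^2 .
\end{equation}
The term $p^2/(2\alpha)$ expresses the passivity of the price dynamics, a property also exploited in \cite{WH}. By Lemma \ref{lem:const}, \Aa\ and \Ab\ hold for large $n$. Thus Proposition \ref{prop:char} applies, and a linear equilibrium exists by Lemma \ref{lem:exist}.

We first show that in every equilibrium a single firm has little influence. The indices $k,l$ run over $\{1,\ldots,n,p,z\}$, while $i,j$ denote firms. Put $\eps_j=\eps$ and $\eps_p=\eps_z=1$, so that $\sum_k\eps_k^2=3$. We write $P[k]$, $x^i[k]$ and $u^i[k]$ for the equilibrium processes started from the basis vector $e_k$, all driven by the same noises.

\begin{lemma}\label{lem:apriori}
For large $n$, every linear equilibrium satisfies
\begin{gather}
 \|P[k]\|\leq C\eps_k,\qquad \|x^i[k]\|+\|u^i[k]\|\leq C\eps\eps_k\quad(k\neq i),\label{eq:resp}\\
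 \|x^i[i]\|\leq C,\qquad\|u^i[i]\|\leq C\eps,\label{eq:resp2}\\
 |V^i_{ik}|\leq C\eps\eps_k\quad(\text{all }k),\qquad |V^i_{kl}|\leq C\eps^2\eps_k\eps_l\quad(k,l\neq i).\label{eq:entries}
\end{gather}
\end{lemma}

\begin{proof}
For any initial state, \eqref{eq:ito} gives
\begin{align}
 \nu_i\|x^i\|^2&=(x^i_0)^2+2\langle x^i,u^i\rangle_\rho,\label{eq:enx}\\
 \frac a\alpha\|P\|^2&=\frac{P_0^2}{2\alpha}+\beta\langle P,z\rangle_\rho-\sum_i\Big(b_i\langle P,x^i\rangle_\rho-\frac{\ell_i}2\|x^i\|^2\Big).\label{eq:enp}
\end{align}
Suppose that $x^i_0=0$. Then the reward of firm $i$ is nonnegative. Together with \eqref{eq:enx} and \eqref{eq:loss}, this gives
\[
 b_i\langle P,x^i\rangle_\rho\geq\|u^i\|^2\geq\frac{\nu_i^2}4\|x^i\|^2\geq\frac{\ell_i}2\|x^i\|^2 .
\]
So the $i$-th summand in \eqref{eq:enp} is nonnegative, and $\|x^i\|+\|u^i\|\leq C\eps\|P\|$. It follows from \eqref{eq:enp} that $\|P[p]\|+\|P[z]\|\leq C$ and $\|P[j]\|\leq C\eps\|x^j[j]\|$.

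Let $U=1+\max_j\|u^j[j]\|$. By \eqref{eq:enx}, $\|x^j[j]\|\leq CU$. Hence \eqref{eq:resp} holds with $CU$ in place of $C$. We insert these bounds in
\[
 V^i_{kl}=\frac{b_i}2\big(\langle P[k],x^i[l]\rangle_\rho+\langle P[l],x^i[k]\rangle_\rho\big)-\langle u^i[k],u^i[l]\rangle_\rho .
\]
This gives \eqref{eq:entries} with $CU^2$ in place of $C$, except for the entry $V^i_{ii}$. Recall that $F_{ik}=V^i_{ik}$. For the remaining entry we get
\begin{equation}\label{eq:Fii}
 \big|F_{ii}+\|u^i[i]\|^2\big|\leq CU^2\eps^2 .
\end{equation}
The $(i,i)$ entry of $\cR^i(V)=0$ is
\begin{equation}\label{eq:diag}
 F_{ii}^2-\nu_iF_{ii}+2\sum_{j\neq i}F_{ij}F_{ji}-2\alpha b_iF_{ip}+\alpha\ell_iV^i_{pp}=0 .
\end{equation}
So the negative part $f_i=\max(-F_{ii},0)$ satisfies $f_i^2+\nu_if_i\leq CU^4\eps^2$. In particular $f_i\leq CU^2\eps$, and \eqref{eq:Fii} gives $(U-1)^2\leq C\eps U^2$. Thus $U\leq2$ for large $n$. Then $f_i\leq C\eps^2$, and \eqref{eq:Fii} yields $\|u^i[i]\|\leq C\eps$ and $|F_{ii}|\leq C\eps^2$.
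\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By linearity and Lemma \ref{lem:apriori}, every linear equilibrium satisfies
\begin{equation}\label{eq:norms}
 \|S\|\leq C|s|,\qquad |A+F|_{\rm op}\leq C,\qquad |V^i|+|Fe_i|\leq C\eps .
\end{equation}
Let $F_i$ be the $i$-th row of $F$. The $i$-th row of $\cR^i(V)=0$ reads
\begin{equation}\label{eq:row}
 \frac{b_i}2e_p^\top-(\mu_i+\rho)F_i+F_i(A+F)+\Xi_i=0,
\end{equation}
where
\[
 \Xi_i=\sum_{j\neq i}F_{ji}\,e_j^\top V^i-\alpha b_i\,e_p^\top V^i+\big(\sigma_i^2F_{ii}+\alpha\ell_iV^i_{pp}\big)e_i^\top .
\]
Let $\Xi$ be the matrix with rows $\Xi_i$ and with zero rows $p$ and $z$. By \eqref{eq:entries},
\begin{equation}\label{eq:Xi}
 |\Xi_{ii}|\leq C\eps^2,\qquad|\Xi_{ik}|\leq C\eps^3\eps_k\quad(k\neq i).
\end{equation}

\emph{Step 1: uniqueness.} Take two linear equilibria $F=F(V)$ and $\widetilde F=F(\widetilde V)$. Put $D=F-\widetilde F$ and $\Delta=V-\widetilde V$. Subtracting the equations \eqref{eq:row} gives
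\begin{equation}\label{eq:syl}
 K_1D+DK_2=\widetilde\Xi-\Xi .
\end{equation}
Here $K_1=\widetilde F-\diag(\mu_i+\rho/2)$ acts on $\ran E$, and $K_2=A+F-\frac\rho2I$.

For $x\in\ran E$, \eqref{eq:sym}, \eqref{eq:Phi0} and \eqref{eq:entries} give $2x^\top\widetilde Fx\leq\sum_i(\nu_i/2+C\eps^2)(x^i)^2$. Since $2\mu_i+\rho\geq\nu_i$, we obtain $|e^{tK_1}|_{\rm op}\leq e^{-\delta t}$ for large $n$, with $\delta>0$ independent of $n$. Next, $e^{tK_2}s=e^{-\rho t/2}\Ex S_t$, so \eqref{eq:norms} gives
\[
 |e^{tK_2}s|^2\leq|s|^2+2|K_2|_{\rm op}\|S\|^2\leq C|s|^2 .
\]
By \eqref{eq:syl}, $D=\int_0^\infty e^{tK_1}(\Xi-\widetilde\Xi)e^{tK_2}dt$. Therefore
\begin{equation}\label{eq:D}
 |D|\leq C|\Xi-\widetilde\Xi| .
\end{equation}

Subtracting the full Riccati equations gives
\[
 \cL_F\Delta^i=D^\top E_iD-\widetilde V^i\Pi_iD-D^\top\Pi_i\widetilde V^i .
\]
By \eqref{eq:norms}, the right side has norm at most $C\eps|D|$. Then \eqref{eq:ito} and $\|S\|\leq C|s|$ give $|\Delta^i|_{\rm op}\leq C\eps|D|$.

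Put $\delta_i=|e_i^\top D|+|De_i|+\eps|D|$, so that $\sum_i\delta_i^2\leq C|D|^2$. In the difference of the two equations \eqref{eq:diag}, the coefficient of $D_{ii}$ is $F_{ii}+\widetilde F_{ii}-\nu_i\leq-\nu_i/2$, and the other terms are bounded by $C\eps\delta_i$. Hence $|D_{ii}|\leq C\eps\delta_i$, and
\[
 |\Xi_i-\widetilde\Xi_i|\leq|De_i|\,|V^i|+\big(|\widetilde Fe_i|+\alpha b_i+\alpha\ell_i\big)|\Delta^i|_{\rm op}+\sigma_i^2|D_{ii}|\leq C\eps\delta_i .
\]
Now \eqref{eq:D} gives $|D|\leq C\eps|D|$, so $D=0$ for large $n$.

\emph{Step 2: fluctuations.} The actual initial state has $z=1$, $P_0=p_0$ and $\Ex|x^i_0|^2\leq C\eps^2$. By linearity and Lemma \ref{lem:apriori}, $\|P\|\leq C$ and $\|x^i\|\leq C\eps$. Let $Y$ be $P$ or $u^i$. Variation of constants and the It\^o isometry give
\[
 \|Y-\Ex Y\|^2=\sum_j\big(\operatorname{Var}x^j_0+\sigma_j^2\|x^j\|^2\big)\|\Ex Y[j]\|^2+\alpha\sum_j\ell_j\|x^j\|^2\,\|\Ex Y[p]\|^2 .
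\]
By \eqref{eq:resp} and \eqref{eq:resp2}, this is at most $C\eps^2$ for $Y=P$ and at most $C\eps^4$ for $Y=u^i$. Returning to the original units multiplies controls by at most $C/\eps$. This proves the second estimate.

\emph{Step 3: means.} Let $\hat x^i$, $\hat u^i$ and $\hat p$ be the differences between $\Ex x^i$, $\Ex u^i$, $\Ex P$ and their mean field counterparts $\Ex X^{*,i}$, $u^{*,i}$, $\bar m^P$, all in the rescaled units. Put $\xi^i=\Xi_i\Ex S$. By \eqref{eq:Xi} and Step 2, $\|\xi^i\|\leq C\eps^3$. By \eqref{eq:row},
\[
 \frac{d\hat x^i}{dt}=\hat u^i-\mu_i\hat x^i,\qquad
 \frac{d\hat u^i}{dt}=(\mu_i+\rho)\hat u^i-\frac{b_i}2\hat p-\xi^i,\qquad
 \frac{d\hat p}{dt}=-\alpha(b\cdot\hat x+\hat p+\psi),
\]
where $\|\psi\|=\eta_n$, $\hat x_0=0$ and $\hat p_0=0$. All these functions have finite norm. Integrating the derivative of $e^{-\rho t}\big(\hat x\cdot\hat u-\hat p^2/(4\alpha)\big)$ over $[0,\infty)$ gives
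\[
 \|\hat u\|^2+\frac a{2\alpha}\|\hat p\|^2=\sum_i\langle\hat x^i,\xi^i\rangle_\rho-\frac12\langle\hat p,\psi\rangle_\rho
 \leq C\eps^2\|\hat x\|+\frac{\eta_n}2\|\hat p\| .
\]
Since $\|\hat x\|\leq C\|\hat u\|$, we obtain $\|\hat p\|\leq C(\eps^2+\eta_n)$. Finally,
\[
 \hat u^i_t=\int_t^\infty e^{-(\mu_i+\rho)(\tau-t)}\Big(\frac{b_i}2\hat p_\tau+\xi^i_\tau\Big)d\tau,
\]
so $\|\hat u^i\|\leq C\eps(\eps^2+\eta_n)$. In the original units this is the first estimate.
\end{proof}

\end{document}
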